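# Sharp Label Complexity of Feedback Optimization With Self-Calibrated Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many labeled observations are needed to keep a dynamical system near the optimizer of a steady-state problem. The plant is unknown, Lipschitz and exponentially stable. Its steady state is a known linear function of the input plus an unknown disturbance that drifts at speed at most $\nu>0$. The costs are known, smooth and strongly convex, and the state is seen through an unknown noise-free bi-Lipschitz map. Guarantees based on a uniformly accurate perception map need order $\varepsilon^{-n}$ labels for accuracy $\varepsilon$ in dimension $n$. We give matching upper and lower bounds over all deterministic causal controllers, for fixed $n\ge3$, $\nu\lesssim\varepsilon$, and a settling time of order $\ln(1/\varepsilon)$. With fewer inputs than states, order $\varepsilon^{-n}$ labels are necessary. With full actuation, one label suffices if $\nu\lesssim\varepsilon^{n+1}$, and above this threshold the required number jumps to order $\varepsilon^{-n}(\nu/\varepsilon)^{1/n}$. The latter is attained by placing the labels on walls that partition the state space and labeling further observations online.

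## I. Introduction

Feedback optimization steers a stable plant to an optimal steady state by running an optimization algorithm on measurements [2], [3]. It requires the sensitivity of the steady state to the input, but no model of the transients and no measurement of the disturbances. When the sensor is a camera, the state must be inferred with the help of images whose true state has been recorded. These labels require separate instrumentation, so their number is a natural measure of cost.

Cothren, Bianchin and Dall'Anese [1] analyzed a gradient-flow controller fed by a neural state estimator. Their bound on the tracking error $z$ has the form

$$\|z(t)\|\le \kappa_1e^{-\alpha t/2}\|z(0)\|+\kappa_2\nu+\kappa_3\delta, \tag{1}$$

where $\nu$ bounds the speed of the disturbance and $\delta$ is proportional to the uniform error of the estimator. For Lipschitz perception maps learned from $N$ labels, $\delta$ is at best of order $N^{-1/n}$ in the worst case. The conclusions of [1] propose training the estimator online.

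In this work, we determine how much online training can achieve. A controller that knows the steady-state sensitivity can move the plant from a labeled state by a known amount and label the new image itself. The disturbance drifts during the move, so each such label adds an error of order $\nu$. We show that no controller can prevent these errors from accumulating, and that their total is governed by the *volume* of the largest connected region that is free of labels.

*Prior works.* Guarantees for perception-based control in terms of a bound on the perception error are given in [1], in its sampled-data counterpart [4], and in [5]–[7]. Uniform error certificates for residual networks are derived in [8], and sampling lower bounds for invertible residual networks in [9]. Such lower bounds concern the approximation of a map, and do not limit a controller that can also act on the plant. We are not aware of an earlier bound on the number of labels that applies to all controllers in the setting of [1].

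Several ingredients of our proofs are borrowed. Returning to a stored image is standard in visual servoing [10]. Error accumulation along chains of relative measurements is familiar from robotic mapping [11]. Bounding the size of uncovered regions is the idea of trap coverage [12]. The lower bounds use the indistinguishability method [13], a variant of spanning-tree coverage [14], and canonical paths [15].

*Contributions.* Our contribution has three parts, all under the assumptions of Section II. First, for fully actuated plants, we construct a controller that attains accuracy of order $\nu^{1/(n+1)}$ from a single label. Second, we prove lower bounds for all deterministic controllers. For $n\ge3$, small $\nu$ and logarithmic settling time, the best accuracy with $N$ labels and full actuation is of order

$$\nu+\min\Big\{\nu^{\frac1{n+1}},\ \big(\nu/N^{n}\big)^{\frac1{n^2+1}}\Big\}. \tag{2}$$

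If even one direction is unactuated, the rate $N^{-1/n}$ given by (1) cannot be improved. Third, we show that evenly spaced training sets can miss (2) by a polynomial factor, whereas labels placed on walls attain it.

*Organization.* Section II formulates the problem and Section III states the main results. Section IV presents the controller, and Section V develops the lower-bound method. Section VI applies both to the design of training sets, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation.* Norms are Euclidean, $\mathcal B[x,r]$ is a closed ball, and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. An $r$-net of a set is a finite subset that comes within distance $r$ of each of its points. Cubes are axis-parallel. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed data $n,H,k,a,L,\mathcal W,\phi,\psi,\Lambda,\bar u$ introduced below. We write $\asymp$ for equality up to such constants.

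### A. Model of the Plant

We consider

$$\dot x=f(x,u,w_t),\qquad x,w_t\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{3}$$

with $n\ge2$ and $1\le m\le n$. Fix $H\in\mathbb R^{n\times m}$ of rank $m$, and constants $k\ge1$, $a>0$ and $L>a\max\{1,\|H\|\}$. If $m<n$, we choose orthonormal state coordinates in which the last row of $H$ is zero.

**Assumption 1 (Stable plant).** The field $f$ is continuously differentiable and $L$-Lipschitz in each argument. For all constant $u,w$, the solutions of (3) satisfy
$$\|x(t)-Hu-w\|\le ke^{-at}\|x(0)-Hu-w\|.$$

**Assumption 2 (Drifting disturbance).** The map $t\mapsto w_t$ is $\nu$-Lipschitz, with $\nu>0$. It takes values in a compact convex set $\mathcal W$ with nonempty interior.

We write $v:=Hu$, and call $e:=x-v-w$ the *residual*.

**Lemma 1 (Response to a constant input).** There are constants $C_0,\alpha,\gamma>0$ such that $\gamma\|e\|\le\|f(x,u,w)\|\le L\|e\|$, and such that, if the input is constant on $[t,t+s]$,

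$$\|e(t+s)\|\le C_0\big(e^{-\alpha s}\|e(t)\|+\nu\big). \tag{4}$$

*Proof.* The upper bound on $\|f\|$ holds because $f(Hu+w,u,w)=0$. Let $\tau_0=a^{-1}\ln(2k)$ and $g_0=(e^{L\tau_0}-1)/L$. With $u,w$ frozen, the residual halves in time $\tau_0$, so the state moves by at least $\|e\|/2$. By Grönwall's inequality it moves by at most $g_0\|f(x,u,w)\|$. This gives $\gamma=1/(2g_0)$.

For $s\le\tau_0$, comparison with the system frozen at $w_t$ gives $\|e(t+s)\|\le ke^{-as}\|e(t)\|+g_0\nu$. Iterating over intervals of length $\tau_0$ yields (4) with $\alpha=(\ln2)/\tau_0$. ∎

### B. Optimal Steady States

The trajectory to be tracked is $u_t^*=J(w_t)$, $x_t^*=X(w_t)$, where

$$J(w):=\arg\min_u\ \phi(u)+\psi(Hu+w),\qquad X(w):=HJ(w)+w .$$

As in [1], the tracking error is $z:=(x-x_t^*,\,u-u_t^*)$. We set $v_t^*:=Hu_t^*$, so that $e=(x-x^*)-(v-v^*)$.

**Assumption 3 (Costs).** Both $\phi$ and $\psi$ are strongly convex and have Lipschitz gradients.

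**Lemma 2 (Optimizer maps).** The map $J$ is Lipschitz, and $X$ is a bi-Lipschitz bijection of $\mathbb R^n$. For a fixed unit vector $h\in\operatorname{range}H$, there is $c_J>0$ with $\|J(w+sh)-J(w)\|\ge c_J|s|$ for all $w$ and $s$.

*Proof.* The optimality condition is $\nabla\phi(u)+H^\top\nabla\psi(x)=0$ with $x=Hu+w$. Strong convexity makes $J$ Lipschitz. The inverse of $X$ is the Lipschitz map $x\mapsto x-H(\nabla\phi)^{-1}(-H^\top\nabla\psi(x))$.

Write $h=Hu_0$, $u=J(w)$, $u'=J(w+sh)$ and $\Delta=u'-u+su_0$. The two optimal states differ by $H\Delta$. Subtracting the optimality conditions and multiplying by $\Delta$ gives $c\|H\Delta\|^2\le C\|u'-u\|\|\Delta\|$. Hence $\|\Delta\|\le C\|u'-u\|$, and so $|s|\le C\|u'-u\|$. ∎

Let $\ell$ be the Lipschitz constant of $HJ$. We fix an open cube $\mathcal D$ containing $HJ(\mathcal W)+\mathcal W+\mathcal B[0,1]$. We also fix an open cube $\mathcal Q$ whose closed concentric double $\mathcal Q^+$ lies in $X(\operatorname{int}\mathcal W)$.

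### C. Regulation From Labeled Observations

The state is observed only through the *image* $\xi=q(x)\in\mathbb R^{n_\xi}$, where $n_\xi\ge n$.

**Assumption 4 (Generative map).** For a fixed $\Lambda>1$ and all $x,x'$,
$$\Lambda^{-1}\|x-x'\|\le\|q(x)-q(x')\|\le\Lambda\|x-x'\|.$$

The designer chooses a finite training set $S\subset\mathbb R^n$. A *controller* is a deterministic rule that computes $u(t)$ from the pairs $(q(p),p)$, $p\in S$, and the images seen up to time $t$. It knows the fixed data and $\nu$, but not $f$, $q$, $w$ or $x(0)$. The closed loop must have a unique solution on every finite interval.

Inputs satisfy $\|u\|\le\bar u$. The controllers of Section IV use inputs bounded by a constant that depends only on the other fixed data, and we take $\bar u$ to be at least that constant.

A controller *attains* $(\varepsilon,T)$ if $\|z(t)\|\le\varepsilon$ for all $t\ge T$, for every $x(0)\in\mathcal D$ and all $f,w,q$ satisfying Assumptions 1, 2 and 4.

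**Problem 1 (Label complexity).** Find the smallest size $N^*(\varepsilon,\nu,T)$ of a training set with which some controller attains $(\varepsilon,T)$.

**Remark 1 (Relationship with [1]).** We specialize [1] to a linear steady-state map, global stability, and unconstrained optimization of individually strongly convex costs. Assumption 4 strengthens the continuous invertibility of $q$ assumed there. The bound (1) gives accuracy $\varepsilon\asymp\nu+\delta$ after a time of order $\ln(1/\varepsilon)$, and this is the guarantee that Problem 1 seeks to improve. Unlike (1), our criterion allows an initial excursion even if the plant starts at the optimizer.

## III. General Bounds on the Number of Labels

**Theorem 1 (Label complexity).** Let Assumptions 1–4 hold. There are $c,C>0$ such that the following holds for $\varepsilon\le c$, $0<\nu\le c\varepsilon$ and $T\ge C\ln(1/\varepsilon)$.

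1. If $m<n$, then $N^*\asymp\varepsilon^{-n}$.
2. If $m=n$ and $\nu\le c\varepsilon^{n+1}$, then $N^*=1$.
3. If $m=n$ and $\nu\ge C\varepsilon^{n+1}\max\{1,T\varepsilon^{n-2}\}^n$, then $N^*\asymp\varepsilon^{-n}(\nu/\varepsilon)^{1/n}$.

For $n\ge3$ and $T\le1/\varepsilon$, the maximum in case 3 equals one. A constant-factor increase of the drift then raises $N^*$ from one to order $\varepsilon^{-(n-1)}$. For $n=2$, the thresholds in cases 2 and 3 differ by a factor of order $T^2$, and we do not determine $N^*$ between them.

**Corollary 1 (Best accuracy from $N$ labels).** Let $m=n\ge3$, $N\ge1$ and $0<\nu\le c$. With $C$ as in Theorem 1, the infimum of the $\varepsilon\le1/2$ for which $N^*(\varepsilon,\nu,C\ln(1/\varepsilon))\le N$ is of order (2).

Both statements are proved in Section VI. The fully actuated cases rest on two results about individual training sets. For an open cube $\mathcal O$, define

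$$V_{\mathcal O}(S,r):=\text{largest volume of a connected component of }\{x\in\mathcal O:\operatorname{dist}(x,S)>r\},$$

with value zero if this set is empty.

**Theorem 2 (Small unlabeled regions suffice).** Let $m=n$ and $r\le c$, and let $S\subset\mathcal D$ be finite and nonempty. If

$$\nu\big(r^n+V_{\mathcal D}(S,r)\big)\le c\,r^{n+1}, \tag{5}$$

then some controller attains $(Cr,\,C\ln(1/r))$ with training set $S$.

**Theorem 3 (Small unlabeled regions are necessary).** Let $m=n$ and $\varepsilon\le c$. If a controller attains $(\varepsilon,T)$ with training set $S$, then there is a curve $\Gamma$ of length at most $CT$ such that

$$\nu\,V_{\mathcal Q}(S\cup\Gamma,\,C\varepsilon)\le C\varepsilon^{n+1}. \tag{6}$$

Theorem 2 is proved in Section IV, and Theorem 3 in the Appendix. A region of volume $V$ holds a chain of about $V/\varepsilon^n$ self-made labels at spacing $\varepsilon$, and each link adds an error of order $\nu$. Conditions (5) and (6) both say that the sum is at most of order $\varepsilon$. The curve $\Gamma$ accounts for the states that the controller explores before time $T$.

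## IV. Optimization With Self-Calibrated Perception

### A. Algorithm Description

The controller uses three routines, written in terms of $v=Hu$. The first works for every $m$, and the other two require $m=n$. The constants $\tau_c,\tau_h,C_h$ are fixed in the analysis.

- **Coarse** starts from some $v\in HJ(\mathcal W)$. Every $\tau_c$ time units, it selects the $\hat x\in S$ whose image is nearest to the current image, and sets $v\leftarrow HJ(\Pi_{\mathcal W}(\hat x-v))$.
- **Home**$(q(p),R)$ drives the plant to the state $p$ of a stored image. While $R\ge C_h\nu$, it repeats the following round. It holds each point of a $\theta R$-net of $\mathcal B[v,R]$ for time $\tau_h$, where $\theta=1/(14\Lambda^2)$. It sets $v$ to the point whose final image was nearest to $q(p)$, holds it for time $\tau_h$, and halves $R$.
- **Probe**$(r)$ finds the input that would keep the plant at its current state. It applies the points of a $\nu$-net of $\mathcal B[v,r]$ in equal time slots of total length $\min\{1,\nu/(5Lr)\}$. It returns the point $v'$ whose slot had the smallest image displacement, and restores $v$.

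An *anchor* is a pair $(q(p),\hat p)$, where $\hat p$ is a possibly inexact label of $p$. A *cycle* of radius $R$ on this anchor has three steps:

- (a) Run Home$(q(p),3R)$ and set $\hat w=\hat p-v$.
- (b) Set $v=HJ(\hat w)$ and hold it for time $\alpha^{-1}\ln(8C_0(1+\ell)R/r)$.
- (c) Obtain $v'$ from Probe$(r)$, and return the current image with the label $\hat x=v'+\hat w$.

Set $A=3(1+\ell)$, $D=\Lambda+3A+1$ and $B=\Lambda(D+1)$.

**Algorithm 1: Optimization with self-calibrated perception**

*Initialization*

1. Run Coarse for time $C\ln(1/r)$.
2. Run a cycle on the training pair with the nearest image, using the radius $R_0$ given in the proof of Theorem 2. Start a library with the returned pair.

*Feedback control (repeat)*

3. If a training image is within $Br$ of the current image, take its pair as the anchor. Otherwise, take a library pair whose image is within $r$.
4. Run a cycle of radius $R_1=\Lambda Br$.
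5. Add the returned pair to the library if its image is farther than $r$ from every library image.

Steps 2 and 5 ensure that step 3 always finds an anchor.

### B. Analysis of Algorithm 1

Let $\varrho(S):=\sup_{x\in\mathcal D}\operatorname{dist}(x,S)$. We begin with a counterpart of (1).

**Proposition 1 (Performance without calibration).** For every $m\le n$, Coarse guarantees $\|z(t)\|\le C(e^{-ct}+\varrho(S)+\nu)$.

*Proof.* Let $b_i=\|x-x^*\|+4\|v-v^*\|$ just after the $i$-th update, so that $b_0\le C$. By (4), the residual $e^-$ just before the next update satisfies $\|e^-\|\le C_0(e^{-\alpha\tau_c}b_i+\nu)$. At that time, $\|x-x^*\|\le\|e^-\|+b_i/4+\ell\nu\tau_c$.

Since $v+w\in\mathcal D$, Assumption 4 gives $\|\hat x-x\|\le\Lambda^2(\varrho(S)+\|e^-\|)$. The updated input therefore satisfies $\|v-v^*\|\le\ell\Lambda^2(\varrho(S)+2\|e^-\|)$. Choose $\tau_c$ with $(1+8\ell\Lambda^2)C_0e^{-\alpha\tau_c}\le1/4$. Then $b_{i+1}\le b_i/2+C(\varrho(S)+\nu)$, and (4) bounds the error between updates. ∎

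**Lemma 3 (Returning to a stored image).** Suppose that $R\ge\nu$, and that $\|x-p\|$ and $\|v+w-p\|$ are at most $R$. For a constant $C_1$, Home lasts at most $C_1\ln(2R/\nu)$, keeps both quantities below $C_1R$, and ends with both below $C_1\nu$.

*Proof.* Let $v_1,\dots,v_M$ be the net of one round, where $M$ depends only on $n$ and $\Lambda$. Choose $\tau_h$ with $3C_0e^{-\alpha\tau_h}\le\theta/2$. Choose $C_h\ge2$ so that $R\ge C_h\nu$ implies $C_0\nu\le\theta R/2$ and $(M+1)\tau_h\nu\le\theta R$. By induction and (4), every hold starts with $\|e\|\le3R$ and ends with $\|e\|\le\theta R$.

Let $d_j=\|v_j+w-p\|$, with $w$ taken at the start of the round. Then $\min_jd_j\le\theta R$. The state $x_j$ at the end of hold $j$ satisfies $\big|\|x_j-p\|-d_j\big|\le2\theta R$. By Assumption 4, the selected index has $\|x_j-p\|\le3\Lambda^2\theta R$, and hence $d_j\le5\Lambda^2\theta R$.

After the final hold, both quantities are at most $7\Lambda^2\theta R=R/2$. During the round they are at most $CR$, by (4). There are at most $\log_2(2R/\nu)$ rounds. ∎

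**Lemma 4 (Locating the current state).** Suppose that $r\ge\nu$ and $\|e\|\le r$. Then Probe moves the state by at most $\nu$, and ends with $\|x-v'-w\|\le C\nu$.

*Proof.* As long as the state has moved by at most $\nu$, we have $\|e\|\le2r+2\nu\le4r$, so the speed is at most $4Lr$. Given the length of the routine, the state moves by less than $\nu$.

Let $x_0,w_0$ be the initial values, and let $v_j=Hu_j$ be the net points. The mean velocity in slot $j$ differs from $f(x_0,u_j,w_0)$ by at most $2L\nu$. Some $v_j$ is within $\nu$ of $x_0-w_0$, and its mean velocity has norm at most $3L\nu$. By Assumption 4, the mean velocity in the selected slot has norm at most $3\Lambda^2L\nu$. Lemma 1 then gives $\gamma\|x_0-v'-w_0\|\le5\Lambda^2L\nu$. Finally, $x$ and $w$ each move by at most $\nu$. ∎

**Lemma 5 (One cycle).** There is a constant $C_2$ with the following property. Let $\nu\le r\le R$ and $C_2\nu\ln(2R/\nu)\le r$. Suppose that $\|\hat p-p\|\le r$, and that $\|x-x^*\|$, $\|v-v^*\|$ and $\|x-p\|$ are initially at most $R$. Then:

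- the cycle lasts at most $C_2\ln(2R/\nu)$, so $w$ moves by at most $r$;
- $\|x-x^*\|$ and $\|v-v^*\|$ are at most $C_2R$ throughout, and at most $Ar$ at the end;
- the returned label satisfies

$$\|\hat x-x\|\le\|\hat p-p\|+C_2\nu\ln(2R/r). \tag{7}$$

*Proof.* Initially $\|v+w-p\|\le3R$, so Lemma 3 applies, and the bound on the duration follows. For large $C_2$ we also have $C_1\nu\le r$ and $2C_0\nu\le r$. Since $x^*$ moves by at most $(1+\ell)r$, we have $\|p-x^*\|\le(3+\ell)R$ throughout. Together with Lemma 3, this bounds the errors in step (a).

Step (a) ends with $\|\hat w-w\|\le\|\hat p-p\|+C_1\nu$. For the rest of the cycle, $\|\hat w-w\|\le3r$, and thus $\|HJ(\hat w)-v^*\|\le3\ell r$.

Step (b) starts with $\|e\|\le4(1+\ell)R$. By (4), it keeps $\|e\|\le CR$ and ends with $\|e\|\le r$. Lemma 4 then applies. After step (c) we have $\|e\|\le3r$, and so $\|x-x^*\|\le Ar$.

Finally, $\|\hat x-x\|\le\|v'+w-x\|+\|\hat w-w\|$. Steps (b) and (c) last at most $C\ln(2R/r)$, which gives (7). ∎

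The time spent in Home does not appear in (7). Consequently, a cycle of radius $R\asymp r$ adds a label error of order $\nu$, with no logarithmic loss.

*Proof of Theorem 2.* Write $V=V_{\mathcal D}(S,r)$ and $Y=1+V/r^n$, so that (5) reads $\nu Y\le cr$. Increasing the drift bound if necessary, we may assume $\nu\ge cr^{n+1}/(1+\operatorname{vol}\mathcal D)$, since this preserves (5).

*Initialization.* Suppose that $x\in\mathcal D$ is at distance $\delta\ge2r$ from $S$. The open ball of radius $\delta/2$ about $x$ meets $\mathcal D$ in a convex set of volume at least a constant times $\delta^n$, and this set lies in one component. Hence $d:=\max\{r,\varrho(S)\}\le CrY$.

By Proposition 1, step 1 ends with $\|x-x^*\|,\|v-v^*\|\le C_3d$ for some constant $C_3$. The training state with the nearest image is then within $R_0:=\Lambda^2(C_3+1)d$ of $x$. For $R\in\{R_0,R_1\}$,
$$\nu\ln(2R/\nu)\le C\nu Y+\nu\ln(r/\nu).$$
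The right side is at most $r/C_2$ if the constant in (5) is small. Lemma 5 therefore applies to every cycle, as long as all library labels have error at most $r$. We prove this by induction over the cycles.

*Length of a chain.* Give a library pair depth one if it was produced from a training anchor. Otherwise, give it the depth of its anchor plus one.

Consider a cycle that starts at $x$, uses a library anchor with true state $p$, and ends at $x^+$. Then $\|p-x\|\le\Lambda r$ and $\|x^+-x\|\le2Ar+(1+\ell)r\le3Ar$. The balls of radius $r$ about $p$ and $x^+$ thus lie in $\mathcal B[x,Dr]$.

No training image was within $Br$, so $\operatorname{dist}(x,S)>(D+1)r$. Moreover, $\mathcal B[x,Dr]\subset\mathcal D$ when $(A+D)r\le1$. This ball therefore lies in one component of $\{y\in\mathcal D:\operatorname{dist}(y,S)>r\}$.

It follows that, for a pair of depth at least two, the $r$-balls about its state and about the states of all its library ancestors lie in a single component. These states are $r/\Lambda$-separated, by step 5. Comparing volumes shows that every depth is at most $CY$.

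*Accumulated error.* Summing (7) along a chain bounds the error of a new library label by
$$C_2\nu\ln(2R_0/r)+CY\,C_2\nu\ln(2\Lambda B)\le C\nu Y\le r,$$
again for a small constant in (5). This closes the induction.

The initialization ends by time $C\ln(1/r)$, because of the lower bound on $\nu$. From then on, Lemma 5 gives $\|z\|\le Cr$. Every cycle lasts at least a fixed positive time, so the closed loop is defined for all $t$. The inputs are bounded by a constant because $d\le\operatorname{diam}\mathcal D$. ∎

## V. Limits of Perception-Based Controllers

We now show that a controller cannot distinguish a slowly varying distortion of the sensor from drift of the disturbance.

### A. Indistinguishable Systems

Fix $\lambda$ with $a<\lambda<L/\max\{1,\|H\|\}$. A *nominal run* is a closed-loop trajectory for

$$f_0(x,u,w)=-\lambda(x-Hu-w),\qquad q_0(x)=(x,0),$$

with $x(0)=x_0^*$. Its disturbance is constant on $[0,T]$, is $(\nu/2)$-Lipschitz, and keeps $x^*_t$ in $\mathcal Q^+$. By Lemma 2, after time $T$ the optimizer can be made to follow any polygonal path in $\mathcal Q^+$, at speed $c\nu$. If the controller attains $(\varepsilon,T)$, then every nominal run satisfies

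$$\|e\|\le\varepsilon':=(1+\|H\|)\varepsilon,\qquad\|\dot x\|\le\lambda\varepsilon'\qquad(t\ge T). \tag{8}$$

Let $K:=3/c_J$, with $c_J$ and $h$ as in Lemma 2.

**Lemma 6 (Hidden distortion).** There is a constant $\vartheta\in(0,1)$ with the following property. Let $\varepsilon\le c$, let a controller attain $(\varepsilon,T)$ with training set $S$, and let $x(\cdot)$ be a nominal run. Suppose that $g:\mathbb R^n\to[0,K\varepsilon]$ is smooth and satisfies:

1. $g=0$ on $S$, and $\|\nabla g\|\le\vartheta$ and $\|\nabla^2g\|\le\vartheta/\varepsilon$ everywhere;
2. $\nabla g(x(t))=0$ for $t\le T$;
3. $|\frac{d}{dt}g(x(t))|\le\nu/2$ for almost every $t$.

Then $g(x(t))<K\varepsilon$ for all $t\ge T$.

*Proof.* The map $\Phi(x)=x+g(x)h$ is a diffeomorphism that changes distances by factors in $[1-\vartheta,1+\vartheta]$. For small $\vartheta$, the map $q_1=q_0\circ\Phi^{-1}$ satisfies Assumption 4. It gives the same training data as $q_0$, because $\Phi$ fixes $S$.

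Let $\sigma$ be a smooth 1-Lipschitz radial map that is the identity on $\mathcal B[0,\varepsilon']$ and has norm at most $2\varepsilon'$. With $e'=x'-Hu-w'$, define

$$f_1(x',u,w')=-\lambda\big[e'+h\,\nabla g(\Phi^{-1}(x'))^\top\sigma(e')\big].$$

Then $e'^\top f_1\le-\lambda(1-\vartheta)\|e'\|^2$. The Lipschitz constants of $f_1$ in $x'$, $u$ and $w'$ are at most
$$\lambda\Big(1+\vartheta+\frac{2(1+\|H\|)\vartheta}{1-\vartheta}\Big),\qquad\lambda\|H\|(1+\vartheta),\qquad\lambda(1+\vartheta),$$
respectively. Thus $f_1$ satisfies Assumption 1 for small $\vartheta$.

Set $x'=\Phi(x)$ and $w'=w+g(x)h$ along the nominal run. By condition 3, $w'$ is $\nu$-Lipschitz. For small $\varepsilon$ it stays in $\mathcal W$, because $X^{-1}(\mathcal Q^+)$ is a compact subset of $\operatorname{int}\mathcal W$. Also $x'(0)\in\mathcal D$.

We have $e'=e$ and $\dot x'=-\lambda(e+h\nabla g(x)^\top e)$. This equals $f_1(x',u,w')$, by condition 2 before time $T$ and by (8) afterwards. Since $q_1(x')=q_0(x)$, the pair $(x',u)$ is the closed-loop trajectory for $(f_1,q_1,w')$.

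For $t\ge T$, the same input is therefore within $\varepsilon$ of both $J(w_t)$ and $J(w'_t)$. Lemma 2 gives $c_J\,g(x(t))\le2\varepsilon$. ∎

To construct $g$, fix a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$, vanishes outside $[-\frac34,\frac34]$, and satisfies $\sum_{j\in\mathbb Z}\beta(t-j)=1$. Define

$$\beta_p(x):=\prod_{i=1}^n\beta\big((x_i-p_i)/b\big),\qquad b:=C_b\,\varepsilon .$$

At most $2^n$ of the bumps with $p\in b\mathbb Z^n$ overlap at any point. We can therefore fix $C_b\ge8$ so that the derivative bounds in condition 1 hold for every combination of these bumps with coefficients in $[0,K\varepsilon]$. They then also hold for $K\varepsilon\beta_p$ with any center $p$.

### B. First Consequences

**Proposition 2 (Basic limits).** Let $\varepsilon\le c$, and let a controller attain $(\varepsilon,T)$ with training set $S$, for some finite $T$. Then $S\neq\emptyset$ and $\nu\le C\varepsilon$. If $m<n$, then also $|S|\ge c\varepsilon^{-n}$.

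*Proof.* If $S$ were empty, $g\equiv K\varepsilon$ would contradict Lemma 6.

Next, let $x^*$ cross $\mathcal Q$ along a segment of fixed length $s$, at speed $c\nu$. By (8), $s-2\varepsilon\le\lambda\varepsilon's/(c\nu)$. Hence $\nu\le C\varepsilon$.

Now let $m<n$, and call the last coordinate vertical. The upper half of $\mathcal Q$ contains at least $c\varepsilon^{-n}$ disjoint open cubes of side $2b$. If $S$ has fewer points, one of these cubes contains none. Let $p$ be its center, and set $g=K\varepsilon\beta_p$.

Start a nominal run on the bottom face of $\mathcal Q$, directly below $p$. After time $T$, move $x^*$ vertically to $p$. The last row of $H$ is zero, so $\dot x_n=-\lambda(x_n-w_n)$ for every input, and $x_n(0)=w_n(0)$. Thus $x_n$ is constant on $[0,T]$, which gives condition 2. Moreover, $|\dot x_n|\le\nu/2$ at all times.

For $t\ge T$ and $i<n$ we have $|x_i-p_i|\le\varepsilon<b/4$. Hence $g(x(t))=K\varepsilon\beta((x_n-p_n)/b)$, and its derivative is at most $\vartheta\nu/2$ in magnitude. Lemma 6 applies. But $g(x(t))=K\varepsilon$ once $x_t^*=p$, which is a contradiction. ∎

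Proposition 2 shows that online training cannot improve the label count for underactuated plants, however slow the drift and however long the settling time.

## VI. Application to the Design of Training Sets

### A. Labels on Walls

Let $m=n$, let $r=\varepsilon/C$ with $C$ as in Theorem 2, and let $\nu\le c\varepsilon$. Divide $\mathcal D$ into $j^n$ equal cubes. If $j\ge2$, let $S$ be an $r$-net of the dividing walls, with at most $C(j-1)r^{1-n}$ points. If $j=1$, let $S$ be a single point of $\mathcal D$.

No unlabeled component crosses a wall, so $V_{\mathcal D}(S,r)\le j^{-n}\operatorname{vol}\mathcal D$. Condition (5) therefore holds for $j=\lceil C(\nu/r^{n+1})^{1/n}\rceil$. For $T\ge C\ln(1/\varepsilon)$, Theorem 2 gives

$$N^*\le\max\{1,\ C\varepsilon^{-n}(\nu/\varepsilon)^{1/n}\},\qquad\text{and}\qquad N^*\le1\ \text{ if }\ \nu\le c\varepsilon^{n+1}. \tag{9}$$

### B. Optimality of Walls

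**Lemma 7 (Few obstacles leave a large component).** Remove $P$ closed balls of radius $\rho$ from an open cube of side $s$. Let $j\ge1$ be an integer with $s/j>2\rho$. If $P\le j(s/\rho)^{n-1}/(n4^n)$, then some remaining component has volume at least $(s/j)^n/2$.

*Proof.* Divide the cube into $j^n$ equal subcubes. Each ball meets at most $2^n$ of them, so one subcube meets at most $2^nPj^{-n}$ balls.

Draw two independent uniform points in that subcube, and join them by changing one coordinate at a time. Each of the $n$ segments lies on an axis-parallel line whose other coordinates are uniform. It meets a given ball with probability at most $(2\rho j/s)^{n-1}$. By a union bound, the path avoids all balls with probability at least $1/2$. Hence some point is connected to at least half of the subcube. ∎

*Proof of Theorem 1.* In case 1, the upper bound is Proposition 1 applied to a $c\varepsilon$-net of $\mathcal D$, and the lower bound is Proposition 2. Case 2 follows from (9) and Proposition 2. The upper bound in case 3 is (9).

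For the lower bound in case 3, let $r=C\varepsilon$ and $\bar V=C\varepsilon^{n+1}/\nu$ be the radius and the volume bound in (6). The closed $r$-neighborhood of $S\cup\Gamma$ is covered by $P\le|S|+CT/\varepsilon$ balls of radius $2r$.

Let $s$ be the side of $\mathcal Q$, and set $j=\lfloor s(3\bar V)^{-1/n}\rfloor$. The condition $\nu\ge C\varepsilon^{n+1}$ gives $j\ge1$, and $\nu\le c\varepsilon$ gives $s/j>4r$. Since $(s/j)^n/2>\bar V$, the hypothesis on $P$ in Lemma 7 must fail. Therefore

$$|S|+CT/\varepsilon\ \ge\ c\,j\,\varepsilon^{1-n}\ \ge\ c\,\varepsilon^{-n}(\nu/\varepsilon)^{1/n}.$$

The condition $\nu\ge C\varepsilon^{n+1}(T\varepsilon^{n-2})^n$ makes the term in $T$ at most half of the right side. ∎

*Proof of Corollary 1.* By (9), a sufficiently large multiple of (2) is attained with at most $N$ labels.

Conversely, suppose that $\varepsilon$ is attained. Since (2) is bounded, we may assume that $\varepsilon$ is small, so that $T\le1/\varepsilon$. Proposition 2 gives $\nu\le C\varepsilon$. The controller also works for the drift bound $\nu'=\min\{\nu,c\varepsilon\}\asymp\nu$. By Theorem 1, either $\nu'\le C\varepsilon^{n+1}$ or $N\ge c\varepsilon^{-n}(\nu'/\varepsilon)^{1/n}$. Solving for $\varepsilon$ gives the two terms of the minimum in (2). ∎

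### C. Evenly Spaced Labels

Bounds based on a covering radius, such as [1, Prop. 1], favor evenly spaced samples. The next result limits what any controller can do with them.

**Proposition 3 (Evenly spaced training sets).** Let $m=n\ge3$, $\varepsilon\le c$ and $T\le1/\varepsilon$. Suppose that the points of $S$ are at mutual distance at least $\varrho$, where $\varrho\le1$. If a controller attains $(\varepsilon,T)$ with $S$, then $\varepsilon\ge c\min\{\varrho,\nu^{1/(n+1)}\}$.

*Proof.* Assume $\varepsilon\le c\varrho$, and take $\Gamma$ and $r=C\varepsilon$ from Theorem 3. The closed $5r$-neighborhood of $\Gamma$ is covered by $C\varepsilon^{1-n}$ balls of radius $6r$. Apply Lemma 7, with a constant $j$, to the concentric half of $\mathcal Q$. This gives a connected open set $G$, of volume at least a constant $c_1$, whose points are farther than $5r$ from $\Gamma$.

The closed balls of radius $2r$ about the points of $S$ are disjoint. Their volume inside $\mathcal Q$ is at most $C(r/\varrho)^n\le c_1/2$. A path in $G$ between two points outside these balls can be rerouted along the boundary sphere of each ball that it meets. Those spheres lie in $\mathcal Q$ and are farther than $r$ from $S\cup\Gamma$. Hence $V_{\mathcal Q}(S\cup\Gamma,r)\ge c_1/2$, and (6) gives $\nu\le C\varepsilon^{n+1}$. ∎

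For accuracies well below its spacing, a regular grid is thus no better in order than a single label. For example, let $n=3$ and $\nu=N^{-4/3}$. With a grid of $N$ labels, every controller has error at least of order $N^{-1/3}$. With $N$ labels on walls, Algorithm 1 attains order $N^{-13/30}$.

## VII. Conclusions

Under Assumptions 1–4, we determined how far online training can reduce the number of labels behind the guarantee of [1]. Underactuated plants admit no improvement in order. For fully actuated plants with $n\ge3$ and logarithmic settling time, the best accuracy is (2), and it is attained by labels placed on walls.

The constants depend on the dimension, and Algorithm 1 uses exhaustive local searches and fast, noise-free measurements. The lower bounds concern deterministic controllers that do not know the plant transients. Noisy images, randomized controllers, nonlinear steady-state maps, and the exact threshold for $n=2$ are not treated here.

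## Appendix: Proof of Theorem 3

The proof leads the optimizer along a long path that avoids the labels and never returns to itself, and spreads a distortion of the sensor thinly along that path. It has five steps.

*(1 – Initial phase)* Start a nominal run with $x_0^*\in\mathcal Q\cap b\mathbb Z^n$, and let $\Gamma=x([0,T])$. By causality, $\Gamma$ does not depend on the disturbance after time $T$. Since $\|u\|\le\bar u$, the nominal plant has bounded speed, so $\Gamma$ has length at most $CT$.

Set $r=3\sqrt n\,b$, and let $G$ be a component of $\{x\in\mathcal Q:\operatorname{dist}(x,S\cup\Gamma)>r\}$. We must show that $\nu\operatorname{vol}G\le C\varepsilon^{n+1}$.

*(2 – Discretization)* To each $y\in\mathbb Z^n$, associate the *block* $b(2y+\{0,1\}^n)$ and the closed *cell* $b(2y+[-\frac12,\frac32]^n)$. The cells tile $\mathbb R^n$. Let $\mathcal A$ be the set of $y$ whose cell meets $G$. Then
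$$\operatorname{vol}G\le(2b)^n|\mathcal A|.$$

The set $\mathcal A$ is connected under nearest-neighbor adjacency, because $G$ is connected and the cells containing any given point are connected through common facets.

If $p$ belongs to the block of some $y\in\mathcal A$, then the support of $\beta_p$ lies within distance $\frac94\sqrt n\,b<r$ of a point of $G$. This support therefore misses $S\cup\Gamma$. For small $\varepsilon$, all these blocks lie in $\mathcal Q^+$.

*(3 – A long loop)* We claim that the blocks of $\mathcal A$ contain a simple closed path of the lattice $b\mathbb Z^n$ with $2n|\mathcal A|$ vertices.

In $\{0,1\}^n$, start at the origin and flip the coordinates in the order $1,\dots,n,1,\dots,n$. This is a simple loop with $2n$ edges, and it enters each of the $2n$ facets once. The edge that follows an entry lies in the facet just entered, and we *reserve* it for that facet. Different facets receive different edges. By applying a symmetry of the cube, we can prescribe the reserved edge of any one facet.

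Order $\mathcal A$ so that each element after the first is adjacent to an earlier one, and place such a loop in the first block. To add a block, take a facet of an earlier block that faces it, together with the reserved edge of that facet. Place a loop in the new block whose reserved edge on the facing side is the adjacent parallel copy of this edge. Delete these two edges, and join their endpoints by the two lattice edges between the blocks. This merges the loops and preserves all other reserved edges. The claim follows by induction.

*(4 – Disturbance and distortion)* Take a lattice path in $\mathcal Q^+$ from $x_0^*$ to the loop, stopped at its first vertex $p_0$ on the loop. List the vertices of the loop in order as $p_0,\dots,p_M$, where $M=2n|\mathcal A|-1\ge|\mathcal A|$. After time $T$, let $x^*$ follow the approach path, continue through $p_0,\dots,p_M$, and stop. Define

$$g:=K\varepsilon\sum_{j=0}^M\frac jM\,\beta_{p_j}.$$

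This function takes values in $[0,K\varepsilon]$. By step 2 and the choice of $b$, it satisfies conditions 1 and 2 of Lemma 6.

*(5 – Apparent drift)* At points closer than $b/4$ to a lattice edge, only the bumps of its two endpoints can be nonzero, and they sum to one. For $t\ge T$, the state is within $\varepsilon<b/4$ of the edge that $x_t^*$ is traversing. Along the approach path, both endpoint coefficients are zero, so $g(x(t))=0$. Near the edge $[p_j,p_{j+1}]$,
$$g=\frac{K\varepsilon}{M}\big(j+\beta_{p_{j+1}}\big),\qquad\text{and hence}\qquad\|\nabla g\|\le\frac{\vartheta}{M}.$$
By (8), $|\frac d{dt}g(x(t))|\le\lambda\varepsilon'/M$ for almost every $t$.

When $x_t^*=p_M$, we have $g(x(t))=K\varepsilon$. Condition 3 of Lemma 6 must therefore fail, so $M<2\lambda\varepsilon'/\nu$. We conclude that
$$\operatorname{vol}G\le(2b)^nM\le C\varepsilon^{n+1}/\nu .\qquad∎$$
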